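# What the Singular Values of Hotelling-Type Deflation Determine: A Dichotomy for Asymmetric Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular values of a matrix determine it up to orthogonal changes of basis. We ask whether the same holds for the infinite sequence of singular values that Hotelling-type deflation extracts from a tensor of order $d\ge3$. Let the dimensions satisfy $n_1\ge\dots\ge n_d\ge14$ and $n_1<n_2\cdots n_d$. The orthogonal orbits then depend on $m=\prod_\ell n_\ell-\sum_\ell\binom{n_\ell}2$ parameters. For almost every tensor, hence almost surely in the spiked Gaussian model, we prove that exactly $m-\delta$ of the singular values are independent, where $\delta=\max\{0,\,n_1-1-\sum_{\ell\ge2}(n_\ell-1)\}$. If $\delta=0$, the first $m$ values determine the tensor up to finitely many orbits. If $\delta>0$, a $\delta$-dimensional family of orbits shares the entire sequence. The results hold whichever critical point is subtracted at each step.

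## 1. INTRODUCTION

Hotelling's deflation [2] repeatedly computes a rank-one approximation and subtracts it. On a matrix it stops after finitely many steps and returns the singular values, which form a complete set of orthogonal invariants. On a tensor, a subtraction can increase the rank [3]. The special tensors on which the procedure can stop were studied in [4, 5]. In general one obtains an infinite sequence $\hat\lambda_1,\hat\lambda_2,\dots$ of orthogonal invariants.

Building on [6], Seddik, Guillaud, Decurninge and Goulart [1] studied the first $r$ steps for a large asymmetric tensor with $r$ correlated spikes. They proposed to estimate the model parameters from the computed singular values and alignments. This raises a more basic question: *how much of the tensor do the numbers $\hat\lambda_i$ alone determine, if deflation is allowed to continue?*

Related inverse problems have been considered for other data. The singular values of the unfoldings do not determine the orbit [7]. A general tensor has finitely many complex singular tuples [8]. Draisma, Ottaviani and Tocino [9] computed their linear span under a triangle inequality on the dimensions, and Turatti [10] studied when they determine the tensor. For binary forms and ternary cubics, only finitely many symmetric tensors share a characteristic polynomial [11]. The results of [9–11] use all the complex solutions attached to one tensor. Deflation reports a single real critical value and then changes the tensor, so they do not apply to it. To our knowledge, the inverse problem for the sequence $(\hat\lambda_i)$ has not been considered.

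**Contribution:** We show that deflation loses exactly $\delta$ continuous parameters, all of them at its first step. The value $\hat\lambda_1$, together with any $m-\delta-1$ consecutive later values, determines all the other parameters up to a finite ambiguity, however late those values occur. The condition $\delta=0$ is the condition for the hyperdeterminant to exist [12]. In the large-dimensional regime of [1], the normalized loss converges to the mass at zero of the limiting spectral measure used there.

The main ingredient is that the complex deflation sequences of any fixed length form an irreducible variety. An identity satisfied along the one sequence that we observe therefore holds along all the others.

## 2. NOTATION AND BACKGROUND

Throughout, $n_1\ge\dots\ge n_d$. We set $N=\sum_\ell n_\ell$, $k_\ell=n_\ell-1$, $k=\sum_\ell k_\ell$ and $k'=k-k_1$.

### 2.1. TENSOR NOTATION AND SINGULAR TUPLES

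**Tensors:** The proofs take place in $V=V_1\otimes\dots\otimes V_d$, where $V_\ell=\mathbb C^{n_\ell}$ carries the *bilinear* form $\langle x,y\rangle=x^\top y$. A tuple $u=(u_1,\dots,u_d)$ is a point of $P=\prod_\ell\mathbb P(V_\ell)$. A factor is *isotropic* if $\langle u_\ell,u_\ell\rangle=0$, and otherwise we normalize it so that $\langle u_\ell,u_\ell\rangle=1$. A tuple is *non-isotropic* if all its factors are.

We write $u^\otimes$ for the product of the factors and $u_{-\ell}$ for the product without $u_\ell$. The tangent space to the rank-one tensors at $u^\otimes$ is $\tau(u)=\sum_\ell V_\ell\otimes u_{-\ell}$, of dimension $k+1$.

**Orbits:** Let $G=\prod_\ell O(n_\ell)$, with complexified Lie algebra $\mathfrak g$. We set
$$m=\dim V-\dim G,\qquad \delta=\max\{0,k_1-k'\},\qquad M=m-\delta-1 .$$

**Steps and nodes:** A tuple $u$ is a *singular tuple* of $T$ if $T(\cdot,u_{-\ell})\in\mathbb Cu_\ell$ for all $\ell$. It is a *node* if all these contractions vanish, that is, if $T\perp\tau(u)$.

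A non-isotropic singular tuple with $\lambda=\langle T,u^\otimes\rangle\ne0$ gives a *step* $X=\lambda u^\otimes$, whose *value* is $\lambda^2$. The tuple $u$ is then a node of $T-X$ (see [3, 13]).

**Contraction matrix:** Let $v=u_2\otimes\dots\otimes u_d$ be non-isotropic. Define $B:\bigoplus_{\ell\ge2}u_\ell^\perp\to V_1$ by
$$Bw=\sum_{\ell\ge2}T(\cdot,u_2,\dots,w_\ell,\dots,u_d).$$
At a non-isotropic singular tuple, let $\Phi$ be the block contraction matrix of [1, 6], compressed to $\bigoplus_\ell u_\ell^\perp$. Its diagonal blocks vanish, and its $(\ell,p)$ block is $T$ contracted with the other $d-2$ factors. Thus
$$\Phi=\begin{pmatrix}0&B\\B^\top&\Phi'\end{pmatrix}.$$
The Hessian of $T$ on the product of spheres is $\Phi-\lambda I$. A step is *simple* if this matrix is invertible. A simple step continues uniquely and holomorphically to nearby tensors.

**Eliminating the first mode:** We also view $T$ as a linear map $V_2\otimes\dots\otimes V_d\to V_1$, and put $f_T(v)=\langle Tv,Tv\rangle$ for product vectors $v$. Call $v$ *critical* if $\nabla_\ell f_T\in\mathbb Cu_\ell$ for all $\ell\ge2$.

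If $(u_1,v)$ is a singular tuple, then $v$ is critical. Conversely, if $v$ is critical and $Tv\neq0$, then $(Tv,v)$ is a singular tuple. At a step,
$$\lambda^2=f_T(v),\qquad T-X=T(I-vv^\top).\tag{1}$$
The Hessian of $f_T$ there is $2(B^\top B+\lambda\Phi'-\lambda^2I)$. By a Schur complement, it is invertible exactly when the step is simple.

### 2.2. ALGEBRAIC GEOMETRY BACKGROUND

*Generic* means outside a proper subvariety, and a map is *dominant* if its image is Zariski dense. A smooth complex variety is irreducible if and only if it is connected. A connected complex manifold stays connected when a proper analytic subset is removed.

Part (i) of the next lemma is proved in [9] for general tensors. We need it for tensors with a node, so we repeat their argument, which also gives (ii).

**Lemma 2.1.** *Let $F$ be a form of degree $t\in\{1,2\}$ in each factor of a product of spaces $\mathbb P^{k_\ell}$. Suppose that the equations $\nabla_\ell F\in\mathbb Cu_\ell$ define a finite reduced set $Z$. If $t=1$, suppose also that $k_\ell\le\sum_{p\ne\ell}k_p$ for all $\ell$.*

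*(i) Every form of the same multidegree that vanishes on $Z$ equals $\sum_\ell\langle S_\ell u_\ell,\nabla_\ell F\rangle$ for some skew-symmetric matrices $S_\ell$.*

*(ii) If $t=2$, no nonzero multilinear form vanishes on $Z$.*

*Proof.* The set $Z$ is the zero scheme of a section of the bundle $\mathcal E=\bigoplus_\ell\mathcal Q_\ell\otimes\mathcal O(t,\dots,t-1,\dots,t)$ of [8]. Here $\mathcal Q_\ell$ is the quotient bundle, and $t-1$ is in position $\ell$. The rank of $\mathcal E$ equals the dimension of the base, so its Koszul complex resolves the ideal sheaf $\mathcal I_Z$. After twisting by $\mathcal O(s,\dots,s)$ with $1\le s\le t$, its terms are
$$\textstyle\bigwedge^j\mathcal E^*(s)=\bigoplus_{\sum j_\ell=j}\ \bigotimes_\ell\Omega^{j_\ell}_{\mathbb P^{k_\ell}}(2j_\ell-tj+s).$$

By Bott's formula, $H^q(\Omega^p(a))\ne0$ with $q<p$ forces $q=0$ and $a>p$. By Künneth's formula, cohomology in degree $j-1$ therefore requires $j_\ell>tj-s$ for some $\ell$. For $t=2$, this is impossible when $j\ge2$, and also when $j=s=1$. For $t=1$ and $j\ge2$, it forces $j_\ell=j$. The other factors are then $\mathcal O(1-j)$ and have only top cohomology, so the total degree is $\sum_{p\ne\ell}k_p\ge k_\ell\ge j$.

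Hence $H^{j-1}(\bigwedge^j\mathcal E^*(s))=0$ for $j\ge2$, and $H^0(\mathcal E^*(s))\to H^0(\mathcal I_Z(s))$ is onto. For $s=t$ its source is $\bigoplus_\ell\bigwedge^2V_\ell$, which gives (i). For $t=2$ and $s=1$ its source is zero, which gives (ii). ∎

## 3. MODEL AND MAIN RESULTS

Our results hold for Lebesgue-almost every real tensor $T_1$. They therefore hold almost surely, for all weights and correlations, in the model of [1]:
$$T_1=\sum_{i=1}^r\beta_i\,x_{i,1}\otimes\dots\otimes x_{i,d}+\frac1{\sqrt N}W,\qquad W_{p_1\dots p_d}\overset{\text{i.i.d.}}\sim\mathcal N(0,1).\tag{2}$$

**Tensor deflation:** A *run* of $T_1$ is a sequence $T_{i+1}=T_i-X_i$ in which $X_i$ is any real step of $T_i$. Its singular values are $\hat\lambda_i=\|X_i\|_F$. This covers both global and local best rank-one approximations.

### 3.1. OUTLINE OF THE APPROACH

All the residuals $T_2,T_3,\dots$ belong to the set $\mathcal D$ of tensors that have a node. This is an irreducible closed variety, being the image of a vector bundle over the compact space $P$. We first study deflation inside $\mathcal D$, allowing all complex steps, and then return to $T_1$.

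**Assumption 3.1.** We have $d\ge3$, $n_d\ge14$ and $n_1<n_2\cdots n_d$.

This assumption is in force from now on. It holds for large $N$ whenever $n_\ell/N\to c_\ell>0$ for all $\ell$.

**Definition 3.2.** We define *regular* nodes $u$, and attach a space $L$ to each, as follows.

- If $\delta=0$, we require $u$ to be non-isotropic and $\Phi$ to be invertible. We set $L=\mathbb Cu^\otimes$.
- If $\delta>0$, we require $v$ to be non-isotropic and $B^\top B$ to be invertible. We set $L=(\operatorname{Im}B)^\perp\otimes v$.

In both cases $\dim L=\delta+1$, and $\mathbb P(L)\subset P$ consists of regular nodes, all with the same space $L$.

A tensor $Y$ is *good* if it has a regular node and every singular tuple outside $\mathbb P(L)$ gives a simple step. We then write $L=L(Y)$. A *chain* of length $j$ is a sequence $Y_0,\dots,Y_j$ of good tensors such that $Y_{i-1}-Y_i$ is a step of $Y_{i-1}$. The value of this step is denoted $\varphi_i$, and the set of chains is denoted $\mathcal C_j$.

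**Theorem 3.3.** *For every $j$, the set $\mathcal C_j$ is a smooth irreducible variety of dimension $\dim\mathcal D=\dim V-\delta-1$. Each map $Y_i:\mathcal C_j\to\mathcal D$ is dominant.*

For a good real tensor $Y$, let $\mathbb S(Y)$ be the set of real unit tensors in $L(Y)$. It is a sphere of dimension $\delta$, so it consists of two points when $\delta=0$. Our main result is the following.

**Theorem 3.4.** *There is a $G$-invariant set $\mathcal T$ of real tensors, with Lebesgue-null complement, such that every run of every $T_1\in\mathcal T$ has simple steps and good residuals. In particular, each $\hat\lambda_i$ extends analytically near $T_1$. Moreover, the following hold for every $i\ge2$.*

*(a) The gradients with respect to $T_1$ of the $m-\delta$ numbers*
$$\hat\lambda_1,\ \hat\lambda_i,\ \hat\lambda_{i+1},\ \dots,\ \hat\lambda_{i+M-1}\tag{3}$$
*are linearly independent, and they span the gradients of all the $\hat\lambda_j$.*

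*(b) Every tensor in $G\cdot(T_2+\hat\lambda_1\mathbb S(T_2))$ has a run with the same entire sequence of singular values. Conversely, the tensors of $\mathcal T$ that have a run with prescribed numbers (3) lie in at most $C_i$ sets of this form, where $C_i$ depends only on $i$ and the dimensions.*

*(c) We have $Q(\hat\lambda_i^2,\dots,\hat\lambda_{i+M}^2)=0$, where $Q$ is an irreducible polynomial that depends only on the dimensions.*

To prove Theorem 3.3, we start near a tensor with two nodes. There, deflation can alternate between the two nodes for any prescribed number of steps while barely moving. This reduces long chains to a single step. To prove Theorem 3.4, we show that an early dependence among the values would constrain all branches at once, which Lemma 2.1 rules out.

### 3.2. TENSORS NEAR A REGULAR NODE

**Lemma 3.5.** *Let $Y$ have a regular node with space $L$. There are a neighborhood $\mathcal U$ of $\mathbb P(L)$ and a holomorphic map $\xi$, with $\xi(Y)=0$, such that the following hold for $T$ near $Y$.*

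*(i) The tensor $T-\xi(T)$ has a node in $\mathcal U$.*

*(ii) If $T$ has a node in $\mathcal U$, then this node is regular, with space $L'$ say, and the singular tuples of $T$ in $\mathcal U$ form exactly $\mathbb P(L')$. Such tensors $T$ form a manifold whose tangent space at $Y$ is $L^\perp$.*

*(iii) Otherwise $T$ has exactly one singular tuple in $\mathcal U$. If it gives a step, that step is $\xi(T)$.*

*Proof.* Let $\delta=0$. The node is a nondegenerate critical point, so it continues to a unique nearby critical point $u(T)$, with critical value $\lambda(T)$. Take $\xi(T)=\lambda(T)u(T)^\otimes$. The tuple $u(T)$ is a node exactly when $\lambda(T)=0$, and $d\lambda=\langle\cdot,u^\otimes\rangle$.

Let $\delta>0$. Then $v$ is a critical point of $f_Y$ with Hessian $2B^\top B$, so it continues to a unique nearby critical point $v(T)$ of $f_T$. Let $\mathcal U$ be the product of $\mathbb P(V_1)$ with a small neighborhood of $v$, and take $\xi(T)=Tv(T)\otimes v(T)$. Every singular tuple in $\mathcal U$ has the form $(u_1,v(T))$. If $Tv(T)\ne0$, the only one has $u_1=Tv(T)$. If $Tv(T)=0$, they are the nodes $u_1\perp\operatorname{Im}B$.

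Finally, $B$ is injective, so $k'$ of the $n_1$ equations $Tv=0$ determine $v$ locally. The others cut out a manifold with tangent space $\{H:Hv\in\operatorname{Im}B\}=L^\perp$. ∎

Since $P$ is compact, a good tensor has finitely many steps, and the singular tuples of nearby tensors lie near its own. By Lemma 3.5, the good tensors therefore form a smooth open subset $\mathcal D^\circ$ of $\mathcal D$, of codimension $\delta+1$ in $V$. Their steps form a finite covering of $\mathcal D^\circ$. Being also constructible, $\mathcal D^\circ$ is Zariski open. The next lemma shows in particular that it is nonempty.

**Lemma 3.6.** *There are real tuples $u^1,u^2,u^3$, linearly independent in each mode and with all $\langle u^a_\ell,u^3_\ell\rangle\neq0$, a tensor $X_*=\lambda(u^3)^\otimes$, and an affine space $\mathbb A$, such that the following hold on a dense Zariski open set $\mathbb A^\circ\subset\mathbb A$.*

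*(i) Each $A\in\mathbb A^\circ$ is good, with node $u^3$. The covering of $\mathbb A^\circ$ by steps is nonempty and connected.*

*(ii) The tensor $A+X_*$ has regular nodes $u^1,u^2$, and $X_*$ is a simple step of it.*

*(iii) If $L_1$ is the space of the node $u^1$ of $A+X_*$, then $L(A)\cap L_1^\perp=0$.*

*Proof.* Take tuples that are independent in each mode, and let $E_\ell=\operatorname{span}(u_\ell^1,u_\ell^2,u_\ell^3)$. Use bases that begin with these three vectors. Then $\tau(u^a)$ is spanned by the basis tensors whose index differs from $(a,\dots,a)$ in at most one place. As $d\ge3$, the sum $\Theta=\sum_a\tau(u^a)$ is direct. Hence
$$\mathbb A=\{A:\ A\perp\tau(u^3),\ \ A+X_*\perp\tau(u^1)+\tau(u^2)\}$$
is an affine space with direction $\Theta^\perp$, and it depends continuously on the tuples.

*Choice of the tuples.* First take $u^a_\ell=e_a$. Then $\mathbb A=\Theta^\perp$, and $X_*$ does not affect the matrices $\Phi$ and $B$ at the three nodes.

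Let $\delta=0$, and fix a node $u^a$. The rows of $\Phi$ are indexed by the pairs $(\ell,i)$ with $i\ne a$. Up to symmetry, the entries joining different modes are distinct free coordinates on $\mathbb A$. The only exception occurs for $d=3$, where the entries joining $(\ell,i)$ to $(p,i)$ with $i\le3$ vanish.

Place the $k$ rows on a circle, mode after mode. Since $k_\ell\le k_1\le k/2$, rotation by $k_1$ positions sends every row to another mode. If $d=3$, place the six rows with $i\le3$ one at a time, so that the rotation joins no two of them. Each must avoid at most 9 of at least 13 positions. The rotation then contributes a nonzero monomial to $\det\Phi$. All permutations giving this monomial have the same cycle type, so it does not cancel. Thus each node is generically regular.

Let $\delta>0$, and fix $a\ne b$. The columns of the matrices $B_a,B_b$ at $u^a,u^b$ are mode-one fibers of the tensor. Two of these fibers are shared if $d=3$, and none otherwise. The column $(\ell,i)$ of $B_a$ is free, except that its coordinate $a$ vanishes, as does its coordinate $i$ when $d=3$ and $i\le3$.

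Since $n_1-2\ge k'$, we can fill both matrices with the same $k'$ distinct vectors $e_q$, where $q\notin\{a,b\}$, using $q\le3$ only in a column with $i>3$. Then $B_a^\top B_a=I$, and $B_a^\top B_b$ is a permutation matrix. Thus, generically, the nodes are regular and $B_3^\top B_1$ is invertible.

In either case, fix a tensor with these properties, and a real $\lambda\neq0$ that is not an eigenvalue of $\Phi$ at $u^3$. Perturb the tuples slightly so that all $\langle u^a_\ell,u^3_\ell\rangle\ne0$. The determinants above remain generically nonzero on $\mathbb A$, which gives (ii).

Statement (iii) is immediate if $\delta=0$. If $\delta>0$, an element $w\otimes u^3_{-1}$ of the intersection satisfies $w\in\operatorname{Im}B_1$ and $B_3^\top w=0$, so $w=0$.

*Counting conditions.* It remains to prove (i). A tuple $u$ is singular for $A$ exactly when $A$ is orthogonal to $Z(u)=\sum_\ell u_\ell^\perp\otimes u_{-\ell}$. On $\mathbb A$, this system is either inconsistent or has rank $\rho(u)$, the dimension of $Z(u)$ modulo $\Theta$. A generic $A$ therefore has no singular tuple in any stratum of $P$ on which $\rho$ exceeds the dimension of the stratum. Put $J=\{\ell:u_\ell\notin E_\ell\}$.

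*Case 1: $|J|\ge3$.* We claim that $\tau(u)\cap\Theta=0$. Suppose that $\sum_\ell w_\ell\otimes u_{-\ell}\in\Theta$. Reducing two modes $p\in J$ modulo $E_p$ kills $\Theta$ but not $u^\otimes$. For a given $\ell$, choose these two modes in $J\setminus\{\ell\}$, and also reduce mode $\ell$ modulo $u_\ell$. This gives $w_\ell\in\mathbb Cu_\ell$. The sum is thus a multiple of $u^\otimes$, and hence zero.

So $\mathbb A$ maps onto the dual of $\tau(u)$. If exactly $h\ge1$ factors are isotropic, then $\rho(u)=\dim Z(u)=k+1-h$, while the stratum has dimension $k-h$. These tuples are avoided.

Over the non-isotropic tuples, the pairs $(A,u)$ with $u$ singular form an affine bundle $\mathcal B$ whose fibers have codimension $k$ in $\mathbb A$. It is irreducible, of dimension $\dim\mathbb A$, and $\langle A,u^\otimes\rangle$ does not vanish identically on it. By Sard's theorem, for generic $A$ all these tuples give simple steps.

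*Case 2: $|J|\le2$, and no $u_{-\ell}$ is proportional to any $u^a_{-\ell}$.* Choose subspaces $F_\ell\subset u_\ell^\perp$ that meet $E_\ell+\mathbb Cu_\ell$ trivially. We can take $\dim F_\ell=n_\ell-5$ for $\ell\in J$, and $F_\ell=E_\ell^\perp$ otherwise.

Suppose that $\sum_\ell w_\ell\otimes u_{-\ell}\in\Theta$ with $w_\ell\in F_\ell$. Reducing mode $\ell$ modulo $E_\ell+\mathbb Cu_\ell$ shows that either $w_\ell=0$ or $u_{-\ell}\in\operatorname{span}_a u^a_{-\ell}$. The latter is impossible, because the only rank-one tensors in this span are the multiples of its three generators. Hence $\rho(u)\ge\sum_\ell\dim F_\ell$.

The stratum has dimension $\sum_{\ell\in J}(n_\ell-1)+2(d-|J|)$. So $\rho(u)$ exceeds it by at least
$$\sum_{\ell\notin J}(n_\ell-5)-4|J|\ \ge\ 9-8>0,$$
and these tuples are avoided.

*Case 3: $u_{-\ell}=u^a_{-\ell}$ for some $a$ and $\ell$.* If $a\in\{1,2\}$, then $A(\cdot,u_{-\ell})=-X_*(\cdot,u_{-\ell})$ is a nonzero multiple of $u^3_\ell$. A singular tuple must then have $u_\ell=u^3_\ell$, which leaves finitely many tuples. At each of them, the argument of Case 2 in a mode other than $\ell$ gives $\rho(u)>0$, so they are avoided.

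If $a=3$ and $u$ is singular, the component of $u_\ell$ orthogonal to $u^3_\ell$ lies in the kernel of $\Phi$ at $u^3$. By regularity, $u\in\mathbb P(L)$.

Thus a generic $A$ is good, and the covering by steps is Zariski open in the irreducible variety $\mathcal B$. It is nonempty, because a nonzero real $A$ has a best rank-one approximation. ∎

### 3.3. IRREDUCIBILITY OF THE VARIETY OF CHAINS

*Proof of Theorem 3.3.* The set $\mathcal C_{j+1}$ is Zariski open in the finite covering of $\mathcal C_j$ formed by the steps of $Y_j$. Starting from $\mathcal C_0=\mathcal D^\circ$, this gives smoothness and the dimension.

*One step.* The covering of $\mathcal D^\circ$ by steps is connected, because its restriction to $\mathbb A^\circ$ is. To prove that subtraction is dominant, fix $A\in\mathbb A^\circ$. Let $X_*(T)$ be the continuation of the simple step $X_*$ to tensors $T$ near $A+X_*$.

Suppose that the differential of $T\mapsto T-X_*(T)$ at $A+X_*$ kills $H$. Then $H=dX_*(H)$. The residual is stationary, so the motion $\dot u$ of its node satisfies $\Phi\dot u=0$. By regularity, $H\in L(A)$.

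By Lemma 3.6(iii), the map is therefore an immersion on the manifold of tensors with a node near $u^1$. This manifold has dimension $\dim\mathcal D$, so it contains good tensors arbitrarily close to $A+X_*$. This proves dominance.

It follows by induction that, for each $j$, every sequence of $j$ steps from a generic $Y_0\in\mathcal D$ passes only through good tensors.

*Induction.* Suppose that $\mathcal C_j$ is irreducible, with $j\ge1$. To show that its covering by steps is connected, it suffices to find a connected subset of this covering that contains a whole fiber.

Choose a connected open set $\Omega$, relatively compact in $\mathbb A^\circ$, over which the covering by steps is still connected. A neighborhood of finitely many loops has this property. Apply Lemma 3.5 at the nodes $u^1,u^2$ of $A+X_*$. By compactness, we obtain disjoint neighborhoods $\mathcal U_1,\mathcal U_2$ and maps $\xi_1,\xi_2$ that serve for all $A\in\overline\Omega$.

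Take $g\in\prod_\ell SO(n_\ell,\mathbb C)$ near the identity and a small $H\perp\tau(u^1)$, and put
$$Y_0(A)=g(A+X_*+H).$$
For fixed $A$, the map $(g,H)\mapsto Y_0(A)$ is dominant onto $\mathcal D$. We can therefore fix $(g,H)$, arbitrarily close to $(I,0)$, such that $Y_0(A)$ is generic in the above sense for all $A$ in a set $\Omega'$. Here $\Omega'$ is the complement in $\Omega$ of a proper algebraic subset.

Now perform $j-1$ subtractions, using $\xi_2,\xi_1,\xi_2,\dots$ in turn, and then subtract $X_*(Y_{j-1})$. We check that this is a chain when $A\in\Omega'$. A good tensor with a node in one of the two neighborhoods has all its nodes there. By Lemma 3.5(iii) it has a singular tuple in the other neighborhood. By goodness this tuple gives a step, which is the tensor that we subtract. By Lemma 3.5(i), the node has then changed neighborhood.

Both maps $\xi_a$ vanish at $A+X_*$. Hence the endpoint $Y_j(A)$ tends to $A$, uniformly on $\Omega$, as $(g,H)\to(I,0)$. For $(g,H)$ close enough, the steps of $Y_j(A)$ correspond bijectively and continuously to those of $A$. They thus form a connected covering of $\Omega$, which remains connected over $\Omega'$. This provides the required subset, so $\mathcal C_{j+1}$ is irreducible. Dominance of each $Y_i$ follows from the one-step case. ∎

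### 3.4. THE NUMBER OF INDEPENDENT SINGULAR VALUES

**Lemma 3.7.** *A generic $Y\in\mathcal D$ has unfoldings of full row rank and satisfies $\dim\mathfrak gY=\dim G$. If $\delta=0$, every $g\in G$ that fixes $Y$ acts trivially on $V$.*

*Proof.* Let $\Gamma_\ell$ be the Gram matrix of the rows of the mode-$\ell$ unfolding. By Assumption 3.1, we can choose distinct standard basis tensors $b_1,\dots,b_{n_\ell}$ of $\bigotimes_{p\ne\ell}V_p$, all different from $e_1^{\otimes(d-1)}$, with $b_1=e_2^{\otimes(d-1)}$.

The tensor with rows $b_1,\ b_1+b_2,\ b_2+b_3,\dots$ has the node $(e_1,\dots,e_1)$. Its matrix $\Gamma_\ell$ is invertible and tridiagonal, with cyclic vector $e_1$. Hence, for a generic pair of a tensor and a node $u$, every $\Gamma_\ell$ is invertible and has cyclic vector $u_\ell$.

If $(S_\ell)\in\mathfrak g$ kills $Y$, then $S_\ell$ commutes with $\Gamma_\ell$ and is therefore a polynomial in it. Being both symmetric and skew-symmetric, $S_\ell$ vanishes.

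If $\delta=0$ and $gY=Y$, then $g_\ell$ commutes with $\Gamma_\ell$, and $g_\ell u_\ell=\pm u_\ell$ because the node is unique. Hence $g_\ell=\pm I$. So $g$ acts on $V$ as a scalar, which must be $1$. ∎

**Proposition 3.8.** *Let $Y\in\mathcal D$ be generic, and let $H$ be tangent to $\mathcal D$ at $Y$. If $d\varphi_1(H)=d\varphi_2(H)=0$ for every chain of length two that starts at $Y$, then $H\in\mathfrak gY$.*

*Proof.* Let $\delta=0$. The singular tuples of $Y$ are its node and the tuples of its steps, and they form a finite reduced set. The form $H$ vanishes at the node because $H\perp L(Y)$. It vanishes at each step because $d\varphi_1(H)=2\lambda\langle H,u^\otimes\rangle$. Lemma 2.1(i) gives $H\in\mathfrak gY$.

Let $\delta>0$. If $Yv=0$ for a product vector $v$, then $Y$ has a node $(u_1,v)$, since $n_1>k'$. For any good $Y$, the critical points of $f_Y$ are therefore the vector $v$ of its nodes and the vectors $v$ of its steps. They are all nondegenerate, so Lemma 2.1 applies to $f_Y$.

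Put $R=Y^\top H+H^\top Y$. The variation of $f_Y$ in the direction $H$ is $R(v,v)$. It vanishes at the steps by (1), and at the node because $Yv=0$ there. By Lemma 2.1(i), we can subtract an element of $\mathfrak gY$ from $H$, which preserves the hypothesis, so that
$$R(v,v)=0\quad\text{for every product vector }v.\tag{4}$$
The critical points of $f_Y$ are now stationary to first order.

Fix a step with vector $v$. By (1), the residual $Y_1$ varies by $H(I-vv^\top)$. By (4), the variation of $f_{Y_1}$ at a product vector $v'$ is then
$$-2\langle v,v'\rangle\,R(v,v').$$
By hypothesis, this vanishes whenever $v'$ comes from a step of $Y_1$.

For such $v'$ we have $\langle v,v'\rangle\ne0$. Indeed, the overlap between the vector of the node and that of the step is nonzero for the chains of length one near $(A+X_*,A)$. By Theorem 3.3 it is generically nonzero.

So the multilinear form $R(v,\cdot)$ vanishes at all steps of $Y_1$, and by (4) also at the vector $v$ of its nodes. Lemma 2.1(ii) gives $Rv=0$.

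By Lemma 2.1(ii) again, the vectors $v$ of the steps of $Y$ span a subspace of codimension at most one. Thus $R=zz^\top$ for some $z$, and (4) forces $z=0$.

Finally, $Y$ has full row rank. So $R=0$ implies that $H$ vanishes on $\ker Y$, and we can write $H=SY$. Then $Y^\top(S+S^\top)Y=0$, so $S$ is skew-symmetric. ∎

*Proof of Theorem 3.4.* Let $s$ be the largest integer such that $\varphi_1,\dots,\varphi_s$ are algebraically independent on $\mathcal C_s$. The values are $G$-invariant, so $s\le\dim\mathcal D-\dim G=M$ by Lemma 3.7.

We begin with a stabilization argument familiar from observability theory [14]. By Theorem 3.3, passing from a chain to a consecutive subchain is a dominant map. Hence any $s$ consecutive values are independent, and any $s+1$ consecutive values are dependent. So $\varphi_{s+1}$ and $\varphi_{s+2}$ are algebraic over $\mathbb C(\varphi_1,\dots,\varphi_s)$, and
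$$d\varphi_{s+1},\ d\varphi_{s+2}\in\operatorname{span}(d\varphi_1,\dots,d\varphi_s)\tag{5}$$
at a generic point of $\mathcal C_{s+2}$.

Since $\mathcal C_{s+2}$ is irreducible, the exceptional set has dimension less than $\dim\mathcal C_s$. So (5) holds for *all* two-step continuations of a generic chain of length $s$. At such a chain, the endpoint $Y_s$ is generic and serves as a local coordinate. The differentials in Proposition 3.8 at $Y_s$ thus span a space of dimension at most $s$. Their common kernel has dimension at most $\dim G$. Therefore $s=M$.

We now construct $\mathcal T$. For $i\ge2$, let $\mathcal C^{(i)}\subset\mathcal C_{i+M-2}$ be the dense Zariski open set on which the last $M$ values have independent differentials and $\dim\mathfrak gY_0=\dim G$. On this set, the common kernel of these differentials is exactly $\mathfrak gY_0$. Call $Y_0\in\mathcal D$ *typical* if, for every $i\geq 2$, every sequence of $i+M-2$ steps from $Y_0$ is a chain in $\mathcal C^{(i)}$. The other tensors lie in countably many proper subvarieties of $\mathcal D$.

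Let $\mathcal T$ consist of the nonzero real tensors all of whose steps are simple and leave a typical residual. This set is $G$-invariant. Consider the variety $\mathcal N$ of pairs $(X,Y)$, where $X=\lambda u^\otimes$ with $\lambda\ne0$ and $u$ non-isotropic, and $Y\perp\tau(u)$. It is irreducible, has dimension $\dim V$, and dominates $\mathcal D$. Generically, $X$ is a simple step of $X+Y$. The unwanted pairs thus lie in countably many proper subvarieties of $\mathcal N$. Their sums $X+Y$ meet the real tensors in a null set.

(a) Since $X_1$ is simple, $T_1\mapsto(X_1,T_2)$ is a local isomorphism onto $\mathcal N$. Over $\mathcal D^\circ$, the variety $\mathcal N$ is open in the vector bundle with fibers $L(Y)$. So $T_1\mapsto T_2$ is a submersion.

As functions of $T_2$, the numbers $\hat\lambda_i,\dots,\hat\lambda_{i+M-1}$ have independent differentials with common kernel $\mathfrak gT_2$. By invariance, they span $d\hat\lambda_j$ for every $j\ge2$. Rescaling $X_1$ changes $\hat\lambda_1$ and no other singular value, so $d\hat\lambda_1$ is independent of them.

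(b) Every $X\in\hat\lambda_1\mathbb S(T_2)$ is a step of $T_2+X$ with residual $T_2$. This gives the first claim.

Conversely, fix the last $M$ values. The real chains in $\mathcal C^{(i)}$ with these values form a manifold of dimension $\dim G$. Each $G$-orbit in it is open and compact, hence a union of connected components. The number of components in a semialgebraic family is uniformly bounded [15]. So $T_2$ lies in at most $C_i$ orbits. The tuple of $X_1$ is a node of $T_2$, so $X_1\in\hat\lambda_1\mathbb S(T_2)$.

(c) The closure of the image of $(\varphi_1,\dots,\varphi_{M+1})$ on $\mathcal C_{M+1}$ is irreducible of dimension $M$. Let $Q$ be its equation. ∎

### 3.5. PARTICULAR CASE OF BEST RANK-ONE APPROXIMATIONS

We now suppose that every step is a best rank-one approximation.

**Corollary 3.9.** *In the model (2), the vector $(\hat\lambda_1,\dots,\hat\lambda_j)$ has a density if and only if $j\le m-\delta$. Moreover:*

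*(i) If $\delta=0$, at most $2C_2$ orbits in $\mathcal T$ share the first $m$ singular values. With positive probability, some other orbit has the same entire sequence as $T_1$.*

*(ii) If $\delta>0$, then almost surely $T_1$ lies in a $\delta$-dimensional family of tensors with the same entire sequence, and each orbit contains only finitely many members of this family.*

*Proof.* The tensor $T_1$ has an everywhere positive density. Preimages of null sets under submersions are null, so Theorem 3.4(a) gives a density for $j\le m-\delta$. Part (c) excludes a density for larger $j$. The bound in (i) is part (b).

If a tensor has a unique best rank-one approximation and this step is simple, then the same holds for nearby tensors, by compactness. Their best approximation is the unique nearby step.

Let $\delta=0$, and let $Y\in\mathcal D$ be generic and real, with $\mathbb S(Y)=\{\pm U\}$. Apply the last remark at $\pm U$ and rescale. For large $\lambda$, the tensors $Y\pm\lambda U$ have unique best approximations $\pm\lambda U$, so they have the same sequence. An element of $G$ mapping one to the other would fix $Y$ and send $U$ to $-U$, contrary to Lemma 3.7. The tensors $Y+\lambda U$ cover a nonempty open set, which proves (i).

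Let $\delta>0$. Almost every $T_1$ has a unique best approximation [8]. For $X\in\hat\lambda_1\mathbb S(T_2)$ near $X_1$, the unique best approximation of $T_2+X$ is then $X$. An element of $G$ mapping one such tensor to another fixes $T_2$, and the stabilizer of $T_2$ is finite. ∎

For the $50\times50\times50$ format simulated in [1], the first $121\,325$ singular values are independent and determine the observation up to finitely many orbits. In format $n_1\times50\times50$, finite determination persists up to $n_1=99$ and fails at $n_1=100$.

**Relation to the limiting spectral measure:** By regularity, $\delta$ is the dimension of $\ker\Phi$ at the first step. If $n_\ell/N\to c_\ell>0$, then
$$\delta/N\longrightarrow\max\{0,2c_1-1\}=\mu(\{0\}),$$
where $\mu$ is the limiting spectral measure of [1, 6].

To check the equality, write the Stieltjes transform of $\mu$ at $\mathrm i\varepsilon$ as $\mathrm ia$. Its defining equations become $a=\sum_\ell a_\ell$ and $a_\ell(a-a_\ell+\varepsilon)=c_\ell$, with $a_\ell>0$. We have $\varepsilon a\to\mu(\{0\})$ as $\varepsilon\downarrow0$, and
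$$2c_\ell-1=\varepsilon(2a_\ell-a)-\sum_{p\ne q;\ p,q\ne\ell}a_pa_q .$$
This gives $2c_1-1\le\mu(\{0\})$. If the atom is positive, the largest $a_\ell$ diverges, and the others tend to zero because $a_\ell a_p\le1$ for $p\ne\ell$. Equality follows.

## 4. CONCLUSION AND DISCUSSION

We have determined, up to a finite ambiguity, what the singular values of Hotelling-type deflation reveal about a noisy tensor. They fix the orbit of the first residual and the norm of the first subtracted term. They miss the position of that term on a sphere of dimension $\delta$. For large tensors, this loss is finite when every mode holds less than half of the total dimension, and continuous when one mode holds more.

Our results have several limitations. We do not compute the finite ambiguity. When $\delta=0$, it is natural to ask whether the whole sequence leaves only the sign change of Corollary 3.9(i) and the permutations of modes of equal size. The bound $n_d\ge14$ comes from Lemma 3.6 and is not claimed to be sharp. Noiseless low-rank tensors form a null set and are not covered. Finally, the theorem concerns exact data, and it provides neither a stability estimate nor an efficient reconstruction method.
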